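# Query-Optimal Quantum Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification (BAI) when the agent has coherent access to its environment. Let $N$ be the number of arms and $H_1$ the sum of their inverse squared gaps. We first give an algorithm that knows nothing about the gaps and finds the best arm with probability $1-\delta$ in $O(\sqrt{H_1}\,\log\log N\,\log(1/\delta))$ queries. We then prove that the factor $\log\log N$ cannot be removed. At constant confidence, the query complexity of the instances with $H_1\le H$ is therefore $\Theta(\sqrt H\log\log N)$ for every $H\ge 40N$. The earlier upper and lower bounds were a polylogarithmic factor apart, and we improve both.

## 1. Introduction

An agent facing several actions of unknown value has to try them before it can recommend one. Best arm identification asks how many trials this takes. Classically, the answer is governed by $H_1=\sum_{x\ne x^*}\Delta_x^{-2}$, where $\Delta_x$ is the gap between the mean reward of arm $x$ and that of the best arm $x^*$ (Audibert et al., 2010).

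Casalé et al. (2020) formulated the problem for a quantum agent in a quantum environment. Their main theorem shows that amplitude amplification, started from the uniform superposition, recommends $x^*$ with probability $a^*/\sum_x a_x$, where the $a_x$ are the mean rewards and $a^*$ is the largest. They asked how to make the error arbitrarily small, and whether amplitude amplification is optimal. Wang et al. (2021) reached any error $\delta$ with $O(\sqrt{H_1}\,\mathrm{polylog}(N/(\delta\Delta_{\min})))$ queries, and proved a lower bound of $\Omega(\sqrt{H_1})$. Their polylogarithm has degree about six, and they asked how far it can be reduced. As far as we know, these are still the best bounds in terms of $H_1$. Heidari et al. (2027) recently extended the upper bound to arms in a hidden basis, again with a polylogarithmic overhead. Bae (2026) removed all logarithms from the cruder bound $O(\sqrt N/\Delta_{\min})$, which can exceed $\sqrt{H_1}$ by a factor of order $\sqrt N$.

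This paper brings three contributions:

i) an algorithm using $O(\sqrt{H_1}\log\log N\log(1/\delta))$ queries with no prior knowledge of the instance (Theorem 1);

ii) a lower bound of $\Omega(\sqrt{H}(\log\log N+\log(1/\delta)))$ for the instances with $H_1\le H$ (Theorem 2);

iii) the complexity at constant confidence, up to a constant factor, when a bound on $\Delta_{\min}$ is given as well (Theorem 3). This contains the rate $\sqrt N/\Delta_{\min}$ as an endpoint.

The algorithm raises a threshold, as in the minimum finding of Dürr and Høyer (1996). Its main new ingredient is a sampler that favours arms near or above the threshold, at a cost almost independent of $N$. We build it as a transducer (Belovs and Yolcu, 2023; Belovs et al., 2024), a tool that Jeffery et al. (2026) also used to remove logarithms in ground-state preparation. Our double logarithm has the same analytic origin as the one found by Aleksandrov and Peller (2011) for the map $S\mapsto|S|$ on self-adjoint operators. The lower bound uses the negative-weight adversary method (Høyer et al., 2007; Belovs, 2015). Its instances spread their hardness evenly over many scales, like those of Ambainis et al. (2023) for variable-time search.

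Section 2 recalls the classical problem and Section 3 the quantum tools. The results are derived in Section 4, and Section 5 lists what remains open.

## 2. Best Arm Identification

### 2.1 Stochastic bandits and the hardness of an instance

We use the notation of Casalé et al. (2020). There is a set $X$ of $N\ge2$ arms and a finite set $Y$ of internal states. Playing $x$ draws a state $y$ from an unknown law $\nu_x$ and yields the reward $f(x,y)\in\{0,1\}$. The mean reward is $a_x=\sum_y\nu_x(y)f(x,y)$. We assume that the best arm $x^*$ is unique, and write

$$a^*=a_{x^*},\qquad \Delta_x=a^*-a_x,\qquad \Delta_{\min}=\min_{x\ne x^*}\Delta_x,\qquad H_1=\sum_{x\ne x^*}\Delta_x^{-2}.$$

Note that $H_1\ge N-1$. Throughout,

$$L=\ln\ln(N+16)\ge1,$$

and $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Classical strategies

With a *fixed budget* of $T$ rounds, the agent minimises its error probability $e_T$. UCB-E, tuned with the value of $H_1$, achieves $e_T\le 2TN\exp(-(T-N)/(18H_1))$ (Audibert et al., 2010).

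With a *fixed confidence* $1-\delta$, the agent must also decide when to stop. For Gaussian arms, the cost of an instance is of order $H_1(\ln(1/\delta)+\mathrm{Ent})$, where $\mathrm{Ent}$ is an entropy of the gaps (Aronow et al., 2026; Yao et al., 2026). A single algorithm for all instances pays a further term of order $\Delta_{\min}^{-2}\log\log\Delta_{\min}^{-1}$, which is unavoidable already for two arms (Farrell, 1964).

## 3. Amplitude Amplification and Transducers

Let $A$ be a unitary, and let $p=\sin^2\theta$ be the probability of finding $A|0\rangle$ in a given good subspace. After $m$ rounds of amplitude amplification this probability is $\sin^2((2m+1)\theta)$ (Brassard et al., 2002). Fix $0<\eta\le1$ and $0<\beta\le1/3$. The two procedures below each make $O(\eta^{-1}\ln(1/\beta))$ calls to $A^{\pm1}$ and to the reflection about the good subspace.

*Detection.* Following Boyer et al. (1998), a trial runs the amplification once with $m=0$ and once with $m$ uniform in $\{0,\dots,M-1\}$, where $M=\lceil1/\eta\rceil$. The second run succeeds with probability $\frac12-\frac{\sin4M\theta}{4M\sin2\theta}$, which is at least $1/4$ if $\sin\theta\ge\eta$ and $\theta\le\pi/3$. If $\theta>\pi/3$, the first run succeeds with probability at least $3/4$. In all cases $\sin^2((2m+1)\theta)\le(2m+1)^2p$. The test *fires* if one of $\lceil4\ln(1/\beta)\rceil$ trials succeeds, so

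$$\mathbb P(\text{fires})\ge1-\beta\ \text{ if }\sqrt p\ge\eta,\qquad \mathbb P(\text{fires})\le C\ln(1/\beta)\,p/\eta^2\ \text{ always.}\tag{1}$$

*Estimation.* With $O(M)$ calls, amplitude estimation returns a number in $[0,1]$. For each integer $k\ge2$, its error is at most $2\pi k\sqrt{p(1-p)}/M+\pi^2k^2/M^2$ with probability at least $1-\frac1{2(k-1)}$ (Brassard et al., 2002, Theorem 12). Hence the error exceeds $2\pi k/M$ with probability at most $1/k$. Take $M=\lceil32\pi/\eta\rceil$ and $k=\lfloor16t\rfloor$ with $t\ge1$. The error then exceeds $t\eta$ with probability at most $1/(15t)$. For the median $\hat p$ of $2m+1$ runs, this probability is at most $4^m(15t)^{-m}$. With $m=\max(10,\lceil\ln(1/\beta)\rceil)$ we get

$$\mathbb P(|\hat p-p|>t\eta)\le\beta\,t^{-10}\qquad\text{for all }t\ge1.\tag{2}$$

*Transducers.* We recall the construction of Belovs and Yolcu (2023) in the form we need. Let $B$ range over a family of unitaries on a finite-dimensional space $\mathcal H$. Let $\mathcal K$ be a separable Hilbert space, and write $B$ also for $B\otimes\mathbb I$ on $\mathcal H\otimes\mathcal K$. Suppose each $B$ comes with a unit vector $\tau$ in a finite-dimensional space $\mathcal P$ and a vector $w\in\mathcal H\otimes\mathcal K$. Suppose also that any two members of the family satisfy

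$$1-\langle\tau',\tau\rangle=\langle w',w\rangle-\langle B'w',Bw\rangle.\tag{3}$$

Fix a unit vector $\xi\in\mathcal P$. By (3), the vectors $\xi\oplus Bw$ have the same inner products as the vectors $\tau\oplus w$. So a single isometry $S$, independent of $B$, maps $\xi\oplus Bw$ to $\tau\oplus w$.

If $\mathcal K$ is finite-dimensional, extend $S$ to a unitary and work in $(\mathbb C^M\otimes\mathcal P)\oplus(\mathcal H\otimes\mathcal K)$. For $t=1,\dots,M$, apply $B$ to the second summand, then $S$ to $(|t\rangle\otimes\mathcal P)\oplus(\mathcal H\otimes\mathcal K)$. This maps

$$M^{-1/2}\Big(\sum_t|t\rangle\xi\ \oplus\ w\Big)\quad\text{to}\quad M^{-1/2}\Big(\sum_t|t\rangle\tau\ \oplus\ w\Big).$$

Started from $M^{-1/2}\sum_t|t\rangle\xi$ alone, the circuit therefore ends within $2\|w\|/\sqrt M$ of $M^{-1/2}\sum_t|t\rangle\tau$.

If $\mathcal K$ is infinite-dimensional, assume that the vectors $w$ lie in a compact set, and extend $S$ by zero to a contraction. Take finite-rank projections $P$ increasing to the identity on $\mathcal K$, acting as the identity on $\mathcal P$. They commute with $B$, and $Pw\to w$ uniformly. So $PSP$ maps $\xi\oplus BPw$ to within $o(1)$ of $\tau\oplus Pw$. These two vectors have the same norm, so the same holds for a finite-dimensional unitary dilation of $PSP$. Use that dilation in place of $S$, with $B$ acting trivially on the added summand. For fixed $M$, the extra error can be made arbitrarily small.

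**Lemma 1.** *Suppose that (3) holds, that the vectors $w$ lie in a compact set, and that $\|w\|^2\le\Lambda$. Then $\lceil16\Lambda/\gamma^2\rceil$ controlled calls to $B$ suffice to simulate a measurement of $\tau$ within total variation distance $\gamma$.*

## 4. Quantum Best Arm Identification

As in Casalé et al. (2020), the environment consists of two unitaries on $\mathcal H=\mathcal H_X\otimes\mathcal H_Y$:

$$O_e|x0\rangle=|x\psi_x\rangle\ \text{ with }|\langle y|\psi_x\rangle|^2=\nu_x(y),\qquad O_f|xy\rangle=(-1)^{f(x,y)}|xy\rangle.$$

A *query* is one application of $O_e$, $O_e^{-1}$ or $O_f$, possibly controlled. Operations that do not depend on the environment are free. The oracle of Wang et al. (2021) is the case where $f$ reads one bit of $y$.

The operator $B=O_e^{-1}O_fO_e$ is Hermitian and unitary, and

$$\langle x'0|B|x0\rangle=(1-2a_x)\,\mathbf 1_{x=x'}.\tag{4}$$

We write $\mathrm{Est}(x,\eta,\beta)$ for the estimate (2) of $p=a_x$.

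For $x\ne x'$, put $|\pm\rangle=(|x0\rangle\pm|x'0\rangle)/\sqrt2$. Then (4) gives $\langle-|B|+\rangle=a_{x'}-a_x$. We write $\mathrm{Sep}(x,x',\eta,\beta)$ for the test (1) applied to the state $B|+\rangle$, with good subspace spanned by $|-\rangle$. Thus $\sqrt p=|a_x-a_{x'}|$. For $x=x'$ the test never fires.

### 4.1 Sampling near a threshold

Arms will be weighted by the function

$$F(z)=\frac1{1+z+\sqrt{1+z^2}},\qquad\text{that is,}\qquad F(\sinh\alpha)=\frac1{1+e^\alpha}.$$

It decreases strictly from $1$ to $0$, with $F(0)=1/2$. From these two formulas,

$$|(\ln F)'|\le1,\qquad \tfrac12F(z)\le F(2z)\le2F(z),\qquad \frac1{2+2z}\le F(z)\le\frac1{2z}\ \text{ for }z>0.\tag{5}$$

For a threshold $\mu$ and a width $0<\eta\le2$, let

$$z_x=\frac{\mu-a_x}\eta,\qquad W_\eta(\mu)=\sum_xF(z_x)^2.$$

An arm above the threshold contributes a constant to $W_\eta(\mu)$. An arm far below it contributes about $\eta^2/(4(\mu-a_x)^2)$. Our aim is to sample arms in proportion to these contributions.

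We first write the divided differences of $F$ as inner products. If $z=\sinh\alpha$ and $z'=\sinh\alpha'$, then $z-z'=\frac12(e^\alpha-e^{\alpha'})(1+e^{-\alpha-\alpha'})$. Therefore

$$F(z)-F(z')=-(z-z')\,F(z)F(z')\,\frac2{1+e^{-\alpha-\alpha'}}.$$

Euler's integral gives $\int_{\mathbb R}e^{-\zeta r}(1+e^{-r})^{-1}dr=\pi/\sin\pi\zeta$ for $0<\mathrm{Re}\,\zeta<1$. Take $\kappa=1/\ln(N+16)<1/2$. By Fourier inversion,

$$\frac2{1+e^{-r}}=\int_{\mathbb R}h(\omega)e^{(\kappa+i\omega)r}\,d\omega,\qquad h(\omega)=\frac1{\sin\pi(\kappa+i\omega)}.$$

We have $|h(\omega)|^{-2}=\sin^2\pi\kappa+\sinh^2\pi\omega$ and $\ln(1/\kappa)=L$. Splitting the integral at $|\omega|=\kappa$ and $|\omega|=1$ gives

$$\|h\|_1\le1+\tfrac2\pi L+\tfrac1{10}\le2L.$$

Define two continuous maps $u,v:\mathbb R\to L^2(\mathbb R)$ by

$$u(z)(\omega)=-F(z)e^{(\kappa+i\omega)\alpha}\frac{h(\omega)}{\sqrt{|h(\omega)|}},\qquad v(z)(\omega)=F(z)e^{(\kappa-i\omega)\alpha}\sqrt{|h(\omega)|}.$$

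With inner products antilinear in the first argument, we obtain

$$F(z)-F(z')=(z-z')\,\langle v(z'),u(z)\rangle.\tag{6}$$

Since $e^\alpha\le1/F(z)$, both $\|u(z)\|^2$ and $\|v(z)\|^2$ are at most $2LF(z)^{2-2\kappa}$. Now $N^\kappa\le e$. So $F^{2-2\kappa}\le eF^2$ when $F^2\ge1/N$, and $F^{2-2\kappa}\le e/N$ otherwise. Hence

$$\|v(z)\|^2\le2L,\qquad \|u(z)\|^2\le6L\,\big(F(z)^2+1/N\big).\tag{7}$$

We can now build the transducer. Fix $R\ge1$ and put $b_x=F(z_x)/\sqrt R$. With an extra symbol $\bot$, the target is the unit vector

$$\tau=\frac{(1-\|b\|^2)|\bot\rangle+2\sum_xb_x|x\rangle}{1+\|b\|^2}.$$

Let primes refer to a second environment on the same $X$ and $Y$. Expanding the inner product gives

$$1-\langle\tau',\tau\rangle=\frac{2\|b-b'\|^2}{(1+\|b\|^2)(1+\|b'\|^2)}.\tag{8}$$

Define

$$V=\sum_xb_x\,|x0\rangle\otimes v(z_x),\qquad U=\frac1{\sqrt R}\sum_x|x0\rangle\otimes u(z_x),\qquad w_0=(V-BU)\oplus(U+BV).$$

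By (4), the restriction of $B'-B$ to the states $|x0\rangle$ is diagonal, with entries $2\eta(z'_x-z_x)$. So (6) and its complex conjugate give

$$\langle V',(B'-B)U\rangle=2\eta\sum_xb'_x(b'_x-b_x),\qquad\langle U',(B-B')V\rangle=2\eta\sum_xb_x(b_x-b'_x).$$

The sum of these two quantities is $2\eta\|b-b'\|^2$. Put $E=\langle V',(\mathbb I+B'B)V\rangle+\langle U',(\mathbb I+B'B)U\rangle$. Since $Bw_0=(BV-U)\oplus(BU+V)$, expansion yields

$$\langle w_0',w_0\rangle=E+2\eta\|b-b'\|^2,\qquad\langle B'w_0',Bw_0\rangle=E-2\eta\|b-b'\|^2.$$

Comparing with (8), we see that (3) holds for $w=w_0/\big(\sqrt{2\eta}\,(1+\|b\|^2)\big)$. By (7),

$$\|w\|^2=\frac{\|V\|^2+\|U\|^2}{\eta(1+\|b\|^2)^2}\le\frac{2L\|b\|^2+6L(\|b\|^2+1)}{\eta(1+\|b\|^2)^2}\le\frac{8L}\eta.$$

The vectors $w$ lie in a compact set, because $w$ is continuous in $B$ and in $(a_x)\in[0,1]^X$. We apply Lemma 1 with the constant $\gamma=2^{-11}$.

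**Lemma 2.** *There is a procedure $\mathrm{Sample}(\mu,\eta,R)$ that makes $O(L/\eta)$ queries and returns an arm or $\bot$. Its law is within total variation distance $\gamma=2^{-11}$ of a law giving arm $x$ the probability $4b_x^2/(1+\|b\|^2)^2$. If $W_\eta(\mu)\le R$, this probability lies between $F(z_x)^2/R$ and $4F(z_x)^2/R$.*

### 4.2 Raising the threshold

Fix $0<\epsilon\le N^{-1/2}$, which serves as a guess for $H_1^{-1/2}$. We halve the width repeatedly, and each time raise the threshold so that the total weight falls by a factor of about four. Let

$$J=\lceil\log_4N\rceil,\qquad\eta_j=2^j\epsilon,\qquad R_j=64\cdot4^j,\qquad W_j=W_{\eta_j},\qquad n_j=\lceil C_0(j+\ln(1/\beta))\rceil,$$

where $C_0$ is a large constant. Note that $\eta_j\le2$ for $j\le J$. For $m\ge\mu_j$, define the importance weight

$$r_j(a,m)=\frac{4F((m-a)/\eta_{j-1})^2}{F((\mu_j-a)/\eta_j)^2}.$$

> **Algorithm 1:** $\mathrm{Select}(X,\epsilon,\beta)$
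>
> **Result:** an arm $\tilde x$, possibly marked as certified.
>
> 1. Set $\mu_J=0$. For $j=J,\dots,1$:
>    - run $\mathrm{Sample}(\mu_j,\eta_j,R_j)$ independently $n_j$ times;
>    - for each outcome $x_i\neq\bot$, compute $\hat a_i=\mathrm{Est}(x_i,\eta_j/10,\gamma)$;
>    - let $Z(m)=n_j^{-1}\sum_{i:x_i\ne\bot}r_j(\hat a_i,m)$ and $\mu_{j-1}=\min\{m\ge\mu_j:Z(m)\le1/4\}$.
> 2. Run $\mathrm{Sample}(\mu_0,\epsilon,64)$ independently $n_0$ times. Let $\mathcal L$ be the set of arms seen with frequency at least $2^{-10}$. If $\mathcal L$ is empty, return any arm, uncertified.
> 3. Compute $\hat a_x=\mathrm{Est}(x,\epsilon/8,2^{-10}\beta)$ for each $x\in\mathcal L$, and return a maximiser $\tilde x$.
> 4. Mark $\tilde x$ as certified if $\hat a_{\tilde x}\ge\mu_0-\epsilon/8$ and $\hat a_{\tilde x}-\hat a_x>\epsilon/4$ for all other $x\in\mathcal L$.

The function $Z$ is continuous, nonincreasing and tends to zero, so $\mu_{j-1}$ exists. Since $|\mathcal L|\le2^{10}$, the number of queries is always

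$$\sum_{j=0}^JO(n_jL/\eta_j)=O\big(L\epsilon^{-1}\ln(1/\beta)\big).$$

*The invariant.* Call $\mu_j$ *good* if $W_j(\mu_j)\le R_j$ and, in addition, either $\mu_j=0$ or $W_j(\mu_j)\ge4^j$. The initial threshold $\mu_J$ is good.

Condition on a good $\mu_j$, and put $\varphi(m)=W_{j-1}(m)/R_{j-1}$. Then

$$\sum_x\frac{F((\mu_j-a_x)/\eta_j)^2}{R_j}\,r_j(a_x,m)=\varphi(m).$$

By (5), we have $0\le r_j\le16$ and $|\partial_a\ln r_j|\le6/\eta_j$. An accurate estimate therefore changes $r_j$ by a factor of at most $e^{0.6}<2$. The error of the sampler and the inaccurate estimates each shift the mean by at most $16\gamma$. Lemma 2 gives

$$\tfrac12\varphi(m)-\tfrac1{64}\le\mathbb E\,Z(m)\le8\varphi(m)+\tfrac1{64}.$$

We use this at two points.

- If $\varphi(\mu_j)\le1$, then $\varphi(\mu_{j-1})\le1$ by monotonicity. Otherwise let $m_1>\mu_j$ solve $\varphi(m_1)=1$. Then $\mathbb EZ(m_1)\ge31/64$, and the event $Z(m_1)>1/4$ implies $\varphi(\mu_{j-1})\le1$.
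- By (5), $W_{j-1}(\mu_j)\ge W_j(\mu_j)/4$, so $\varphi(\mu_j)<1/64$ is possible only if $\mu_j=0$. In that case put $m_2=0$. Otherwise let $m_2\ge\mu_j$ solve $\varphi(m_2)=1/64$. In both cases $\mathbb EZ(m_2)\le9/64$. The event $Z(m_2)\le1/4$ implies $\mu_{j-1}\le m_2$, and so $\mu_{j-1}=0$ or $W_{j-1}(\mu_{j-1})\ge4^{j-1}$.

By Hoeffding's inequality, $\mu_{j-1}$ fails to be good with conditional probability at most $2e^{-cn_j}\le\beta4^{-5j}$. Summing over the earlier steps,

$$\mathbb P(\mu_j\text{ is not good})\le\beta\,4^{-5j}\qquad(0\le j\le J).\tag{9}$$

*The recommendation.* Suppose that $\mu_0$ is good and $a^*\ge\mu_0-\epsilon/4$. Each sample in step 2 then equals $x^*$ with probability at least $F(1/4)^2/64-\gamma\ge1/400-\gamma>2^{-9}$. Consequently, with probability at least $1-3\beta$, the following all hold:

- $\mu_0$ is good;
- if $a^*\ge\mu_0-\epsilon/4$, then $x^*\in\mathcal L$;
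- every estimate in step 3 has error at most $\epsilon/8$.

Work on this event. If $\tilde x$ is certified, then $a^*\ge a_{\tilde x}\ge\mu_0-\epsilon/4$, so $x^*\in\mathcal L$. The margin in step 4 then forces $\tilde x=x^*$.

Conversely, suppose that $\epsilon^2H_1\le1$. By (5), $W_0(a^*)\le(1+\epsilon^2H_1)/4<1$, so a good $\mu_0$ is at most $a^*$. All gaps are at least $\epsilon$, so $x^*$ is returned and certified.

*A guess that is far too large.* In this case a false certificate is much rarer than $3\beta$. Let

$$\rho=\rho(\epsilon)=\sum_{x\in X}\frac{\epsilon^2}{\epsilon^2+\Delta_x^2}\in[1,N].$$

Assume $\rho\ge2^{12}$, and let $j$ be the largest integer with $2^{12}4^j\le\rho$, so that $0\le j\le J$. By (5), $F(z)^2\ge1/(8(1+z^2))$ for $z\ge0$, and

$$W_j(a^*+\eta_j)\ge e^{-2}W_j(a^*)\ge e^{-2}W_0(a^*)\ge e^{-2}\rho/8>R_j.$$

If $\mu_j$ is good, it follows that $\mu_0\ge\mu_j>a^*+2^j\epsilon$. A certificate then requires an error larger than $2^j\epsilon/8$ in step 3. By (2), this has probability at most $\beta4^{-5j}$. Together with (9), any certificate has probability at most $2\beta4^{-5j}\le C\beta\rho^{-5}$. For $\rho<2^{12}$, the bound $3\beta$ on false certificates is already of this form.

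**Lemma 3.** *$\mathrm{Select}(X,\epsilon,\beta)$ makes $O(L\epsilon^{-1}\ln(1/\beta))$ queries. Moreover:*

*(a) if $\epsilon^2H_1\le1$, it returns and certifies $x^*$ with probability at least $1-3\beta$;*

*(b) on every instance, it certifies a wrong arm with probability at most $C\beta\rho(\epsilon)^{-5}$.*

The construction applies to any nonempty subset of the arms, by restricting all sums to the subset and replacing $N$ by its size. The query bound holds even if the subset has several best arms.

### 4.3 Stopping without knowing the gaps

We try $\epsilon_k=2^{-k}N^{-1/2}$ for $k=0,1,\dots$. A union bound over all stages would cost an extra factor $\log\log H_1$. To avoid it, the agent remembers a pair of arms $(s,s')$. It does not try to stop while these two look tied and no better arm appears. Let $\beta=c_0\delta^2$ for a small constant $c_0$, and let $\ell=\ln(1/\beta)$.

> **Algorithm 2:** fixed-confidence identification
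>
> Let $(s,s')$ be any two distinct arms. For $k=0,1,\dots$, with $\epsilon=\epsilon_k$:
>
> 1. Let $x=\mathrm{Select}(X,\epsilon,\beta)$.
> 2. The stage is *active* if at least one of the following holds:
>    - $\mathrm{Sep}(s,s',\epsilon,\beta)$ fires;
>    - $\mathrm{Sep}(x,s,\epsilon,\beta)$ fires and $\mathrm{Est}(x,\epsilon/4,\beta)>\mathrm{Est}(s,\epsilon/4,\beta)$.
>
>    If it is not active, go to the next stage.
> 3. Run $\mathrm{Select}(X,\epsilon,\beta)$ afresh. If its output is certified, recommend it and stop.
> 4. Draw $\lambda\in\{\frac12,\frac14,\frac18,\dots\}$ with probability $\lambda$. Independently put each arm in $X_1$, in $X_2$, or in neither, with probabilities $\lambda,\lambda,1-2\lambda$. If both sets are nonempty, set $s=\mathrm{Select}(X_1,\epsilon,\beta)$ and $s'=\mathrm{Select}(X_2,\epsilon,\beta)$.

Stage $k$ costs $O(L\ell/\epsilon_k)$ queries. Let $k^*$ be the first $k$ with $\epsilon_k^2H_1\le1$, so that $1/\epsilon_{k^*}\le2\sqrt{H_1}$.

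Every stage $k\ge k^*$ that is reached recommends $x^*$ with probability at least $1-9\beta\ge3/4$. Indeed, barring a failure, step 1 returns $x^*$. The first condition in step 2 then holds if $s=x^*$, and the second holds if $s\ne x^*$. Finally step 3 certifies $x^*$. Since costs only double from stage to stage, both the cost through stage $k^*$ and the expected total cost are $O(L\ell\sqrt{H_1})$.

It remains to bound the probability of a wrong recommendation before stage $k^*$. Consider the process that omits step 3 and never stops. It agrees with Algorithm 2 until the latter stops. Let $\pi_k$ be the probability that its stage $k$ is active, and let $\rho_k=\rho(\epsilon_k)$. By Lemma 3(b), the probability in question is at most

$$C\beta\sum_{k<k^*}\pi_k\rho_k^{-5}.\tag{10}$$

If $k<k^*$ and $\epsilon_k<\Delta_{\min}$, then $\rho_k\ge\epsilon_k^2H_1/2\ge4^{k^*-1-k}/2$. These stages contribute $O(1)$ to the sum.

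Now consider the stages with $\epsilon_k\ge\Delta_{\min}$, which form an initial segment. Fix a second-best arm $x^\circ$. Call the pair *locked* if $(s,s')=(x^*,x^\circ)$, and put $t_x=\Delta_x/\epsilon_k$.

*A locked pair rarely activates a stage.* We have

$$\rho_k-\rho_{k+1}=\sum_x\frac{3t_x^2}{(1+t_x^2)(1+4t_x^2)}\ge\frac3{10}\sum_{x\ne x^*}\min(t_x^2,t_x^{-2}).$$

By (1), the first condition in step 2 has probability at most $C\ell\,t_{x^\circ}^2$, and $t_{x^\circ}\le1$. Given $x$, the second has probability at most $C\ell\,t_x^2$ if $t_x\le1$, by (1). If $t_x>1$, it has probability at most $2t_x^{-10}$, by (2). So a stage that starts with a locked pair is active with probability at most $C\ell(\rho_k-\rho_{k+1})$.

*An active stage has a fair chance of locking the pair.* For $x\notin\{x^*,x^\circ\}$, let

$$q_x=\min\Big(1,\frac{\epsilon_k^2}{(\Delta_x-\Delta_{\min})^2}\Big)\le\frac5{1+t_x^2}.$$

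The inequality is clear for $t_x\le2$. For $t_x>2$ it follows from $\Delta_x-\Delta_{\min}\ge\Delta_x/2$.

Consider the value $\lambda\in(\frac1{40\rho_k},\frac1{20\rho_k}]$, which is drawn with probability $\lambda$. Given this value, $x^*\in X_1$ and $x^\circ\in X_2$ with probability $\lambda^2$. Independently, the sum of $q_x$ over the other arms of $X_1\cup X_2$ has mean at most $10\lambda\rho_k\le1/2$. It is therefore less than $1$ with probability at least $1/2$.

When all this occurs, none of the retained $q_x$ equals $1$. Hence $X_1$ and $X_2$ have unique best arms $x^*$ and $x^\circ$, and each satisfies the hypothesis of Lemma 3(a). So step 4 locks the pair with probability at least $\lambda^3(1-6\beta)/2\ge c\rho_k^{-3}$.

*Summation.* Let $g_k$ be the probability that stage $k$ starts with a locked pair. The two estimates give

$$g_{k+1}\ge g_k-C\ell(\rho_k-\rho_{k+1})+c\rho_k^{-3}\pi_k.$$

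Divide by $\rho_k^2$ and sum over the initial segment:

$$c\sum_k\pi_k\rho_k^{-5}\le\sum_k\frac{g_{k+1}-g_k}{\rho_k^2}+C\ell\sum_k\Big(\frac1{\rho_{k+1}}-\frac1{\rho_k}\Big)\le1+C\ell.$$

The first sum on the right is at most $1$ by summation by parts, since $\rho_k^{-2}\le1$ is nondecreasing and $0\le g_k\le1$. The second telescopes.

So (10) is $O(\beta\ell)$. Adding $9\beta$ for stage $k^*$ gives at most $\delta$ when $c_0$ is small enough.

For a fixed budget $T$ and a known bound $H\ge H_1$, it suffices to run Algorithm 1 with $\epsilon=(2H)^{-1/2}$ and $\beta=\exp(-cT/(L\sqrt H))$. If this $\beta$ exceeds $1/3$, the error bound $3\beta$ is trivial. We have proved our main result.

**Theorem 1.** *Let $0<\delta\le1/3$. On every instance, with probability at least $1-\delta$, Algorithm 2 recommends $x^*$ after*

$$O\big(\sqrt{H_1}\;\ln\ln(N+16)\;\ln(1/\delta)\big)$$

*queries. Its expected number of queries obeys the same bound. Given a budget of $T$ queries and a bound $H\ge H_1$, Algorithm 1 achieves*

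$$e_T\le3\exp\Big(-\frac{cT}{\sqrt H\,\ln\ln(N+16)}\Big).$$

For comparison, the success probability $a^*/\sum_xa_x$ of Casalé et al. (2020) is at most $2/N$ when all means are at least $1/2$. The factor $\mathrm{polylog}(N/(\delta\Delta_{\min}))$ of Wang et al. (2021) has become $\log\log N\cdot\log(1/\delta)$. In particular, the bound has no counterpart of the classical $\log\log\Delta_{\min}^{-1}$ term recalled in Section 2.2.

### 4.4 The double logarithm is necessary

Let $H\ge40N$. Consider an algorithm that makes at most $T$ queries and errs with probability at most $\delta\le1/3$ whenever $H_1\le H$. We defer all its measurements to the end.

Take $X=\{0,\dots,n\}$ with $n=N-1$, $Y=\{0,1\}$ and $f(x,y)=y$. Let $O_e$ rotate $\mathcal H_Y$ by the angle $\pi/4+\phi_x$ when the arm is $x$. Then

$$a_x=\tfrac12(1+\sin2\phi_x).$$

All these rotations share an eigenbasis, and $O_f$ is fixed. Up to fixed unitaries, a query is thus $\sum_{x,\sigma}e^{i\sigma\phi_x}\Pi_{x\sigma}$, where $\sigma\in\{-1,0,1\}$ and the $\Pi_{x\sigma}$ are orthogonal projections summing to the identity. We always take $\phi_0=0$.

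*The instances.* Let $K\ge3$ be an integer with $4^K\le n$. Put $d=\sqrt{20n/H}<\pi/4$ and $d_k=2^{-k}d$. We use two families, with levels $k_x\in\{0,\dots,K\}$.

- In $\mathcal A$, every arm $x\ge1$ has $\phi_x=-d_{k_x}$, and $\sum_x4^{k_x}\le5n$. The best arm is $0$.
- In $\mathcal B$, one *raised* arm $x\ge1$ has $\phi_x=d_l$ with $1\le l\le K$. The other arms $x'\ge1$ have $\phi_{x'}=-d_{k_{x'}}$, and $\sum_{x'\ne x}4^{k_{x'}}\le4n$. The best arm is $x$.

Since $\frac12\sin2d_k\ge d_k/2$ and $4^l\le n$, all these instances have $H_1\le20n/d^2=H$ and $\Delta_{\min}\ge d_K/2$.

Let $M_{kl}=1/(l-k)$ for distinct $k,l\in\{1,\dots,K\}$, and $M_{kl}=0$ otherwise. Hilbert's inequality states that $\|M\|\le\pi$. Define a matrix $\Gamma$ on $\mathcal A\times\mathcal B$ as follows. If $I$ and $I'$ differ only at the raised arm, whose angle is $-d_k$ in $I$ and $d_l$ in $I'$, then

$$\Gamma_{II'}=G_{kl}:=\frac{M_{kl}}{2\sin((d_k+d_l)/2)}.$$

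All other entries are zero.

*The norm of $\Gamma$.* Give level $k\ge1$ the probability $\omega_k=4^{-k}/K$, and level $0$ the remaining probability. Under this law $\mathbb E\,4^k\le2$. So $n-1$ independent levels satisfy $\sum4^{k_{x'}}\le4n$ with some probability $P\ge1/2$. Whenever they do, adding an arm of any level gives a member of $\mathcal A$.

Test $\Gamma$ against the vectors with entries $\prod_x\sqrt{\omega_{k_x}}$ on $\mathcal A$ and $(nK)^{-1/2}\prod_{x'\ne x}\sqrt{\omega_{k_{x'}}}$ on $\mathcal B$. Both have norm at most one, so

$$\|\Gamma\|\ge\frac{P\sqrt n}K\sum_{k,l=1}^K2^{-k}G_{kl}.$$

Pairing $(k,l)$ with $(l,k)$ and using $\sin t\le t$,

$$\sum_{k,l}2^{-k}G_{kl}\ge\frac1d\sum_{k<l}\frac1{l-k}\cdot\frac{2^{-k}-2^{-l}}{2^{-k}+2^{-l}}\ge\frac1{3d}\sum_{m=1}^{K-1}\frac{K-m}m\ge\frac{K(\ln K-1)}{3d}.$$

Hence $\|\Gamma\|\ge\sqrt H(\ln K-1)/(6\sqrt{20})$.

*The progress of the algorithm.* Choose real unit vectors with $\alpha^{\mathsf T}\Gamma\alpha'=\|\Gamma\|$. Let $\Psi_I^t$ be the state after $t$ queries on instance $I$, and set

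$$\Phi_t=\sum_{I,I'}\Gamma_{II'}\,\alpha_I\alpha'_{I'}\,\langle\Psi_I^t,\Psi_{I'}^t\rangle.$$

Then $\Phi_0=\|\Gamma\|$, and fixed unitaries do not change $\Phi_t$. A query adds

$$\sum_{x,\sigma}\sum_{I,I'}\Gamma^{x\sigma}_{II'}\,\langle\alpha_I\Pi_{x\sigma}\Psi_I,\ \alpha'_{I'}\Pi_{x\sigma}\Psi_{I'}\rangle,\qquad\Gamma^{x\sigma}_{II'}=\Gamma_{II'}\big(e^{i\sigma(\phi'_x-\phi_x)}-1\big).$$

An entry of $\Gamma^{x\sigma}$ vanishes unless $x$ is the raised arm of $I'$. Grouping by the levels of the other arms splits $\Gamma^{x\sigma}$ into a direct sum of blocks with entries $i\sigma\,e^{i\sigma d_k/2}M_{kl}\,e^{i\sigma d_l/2}$. So $\|\Gamma^{x\sigma}\|\le\pi$. By Cauchy–Schwarz over $(x,\sigma)$, a query changes $\Phi_t$ by at most $\pi$.

At the end, split each state according to whether the recommendation is arm $0$. Let $e,e'\le1/3$ be the probabilities of landing on the wrong side, averaged with weights $\alpha_I^2$ on $\mathcal A$ and $\alpha_{I'}'^2$ on $\mathcal B$. Then

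$$|\Phi_T|\le\|\Gamma\|\Big(\sqrt{(1-e)e'}+\sqrt{e(1-e')}\Big)\le\tfrac{2\sqrt2}3\|\Gamma\|.$$

It follows that $T\ge c\|\Gamma\|$, and so

$$T\ge c\sqrt H\,\ln K.\tag{11}$$

*The dependence on $\delta$.* Here we follow the argument of Mande and de Wolf (2026) for phase estimation. Let $\phi_1=\phi$ be arbitrary, and give the arms $x\ge2$ mean zero. Then $H_1\le4/\sin^22\phi+4N$, which is at most $H$ when $|\sin2\phi|\ge3/\sqrt H$. The remaining values of $\phi\in[0,2\pi)$ form a set of measure at most $13/\sqrt H<\pi/2$.

The probability $g(\phi)$ of recommending arm $1$ is a trigonometric polynomial of degree at most $2T$. Outside the exceptional set, $0\le g(1-g)\le\delta(1-\delta)$. Also, $g$ takes the value $1/2$ between $-\pi/4$ and $\pi/4$.

We use the Remez inequality (Borwein and Erdélyi, 1995, Theorem 5.1.2). It states that a real trigonometric polynomial of degree at most $m$, bounded by $1$ in absolute value outside a subset of the period of measure $s\le\pi/2$, is bounded by $e^{4ms}$ everywhere. Applied to $g(1-g)$, it yields

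$$T\ge\frac{\sqrt H}{208}\ln\frac1{4\delta(1-\delta)}\ge c\sqrt H\ln(1/\delta).\tag{12}$$

If $n\ge64$, we combine (12) with (11) for $K=\lfloor\log_4n\rfloor$. If $n<64$, then $L=O(1)$ and (12) suffices.

**Theorem 2.** *Let $N\ge2$, $H\ge40N$ and $0<\delta\le1/3$. Suppose an algorithm recommends $x^*$ with probability at least $1-\delta$ on every $N$-armed instance with $H_1\le H$. Then in the worst case it makes*

$$\Omega\Big(\sqrt H\,\big(\ln\ln(N+16)+\ln(1/\delta)\big)\Big)$$

*queries. At constant confidence, the query complexity of this class is thus $\Theta(\sqrt H\,\ln\ln(N+16))$.*

Since $H_1\ge N-1$ always, the condition $H\ge40N$ excludes only a constant-factor range. For $\delta\le1/4$, truncation and Markov's inequality extend the bound $\Omega(\sqrt H\,L)$ to the expected number of queries. In particular, no algorithm achieves $O(\sqrt{H_1})$ on all instances.

### 4.5 The role of the smallest gap

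Suppose finally that the agent is told both $H_1\le H$ and $\Delta_{\min}\ge\Delta$, with $H\ge40N$. Put $D=H\Delta^2$. We assume $1\le D\le N$, since otherwise one promise implies the other.

For the upper bound, draw a uniformly random set of $m=\lceil N/D\rceil$ arms. It contains $x^*$ with probability at least $1/D$. Given this, each other arm is present with probability $(m-1)/(N-1)\le2/D$. By Markov's inequality, the subset then has $H_1\le4/\Delta^2$ with probability at least $1/2$. Run Select on it with $\epsilon=\Delta/2\le m^{-1/2}$ and $\beta=1/6$. This procedure returns $x^*$ with probability at least $1/(4D)$, using $O(\Delta^{-1}\ln\ln(m+16))$ queries. Deferring its measurements makes it a unitary.

We amplify it with the following case of Theorem 2.2 of Bae (2026), which we use nowhere else. Suppose that a unitary prepares a label of optimal value with probability at least a known $p$. Suppose also that a coherent estimator returns the value of any label within $\varepsilon$ with probability at least $2/3$. Then $O(p^{-1/2})$ calls to both and to their inverses return a $2\varepsilon$-optimal label with probability at least $2/3$.

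Take $p=1/(4D)$ and the estimator $\mathrm{Est}(\cdot,\Delta/3,1/3)$. A $2\Delta/3$-optimal arm is $x^*$, and the total cost is $O(\sqrt H\ln\ln(m+16))$.

For the lower bound, let $K=\lfloor\log_4(n/D)\rfloor$. If $K\ge3$, the instances of Section 4.4 have $\Delta_{\min}\ge d_K/2\ge\sqrt5\,\Delta$, so (11) applies.

If $K<3$, then $N/D=O(1)$ and it suffices to show $T\ge c\sqrt H$. Let $\mathcal A$ be the single instance with $\phi_x=-d$ for all $x\ge1$. Let $\mathcal B$ consist of the $n$ instances in which one of these angles is changed to $d$. All gaps are at least $d/2\ge\Delta$, and $H_1\le H$. Give every entry of $\Gamma$ the value $1/(2\sin d)$. Then $\|\Gamma^{x\sigma}\|\le1$ and $\|\Gamma\|\ge\sqrt{H/80}$, and the same progress argument concludes.

**Theorem 3.** *Let $H\ge40N$ and $1\le H\Delta^2\le N$. At error probability $1/3$, the query complexity of the $N$-armed instances with $H_1\le H$ and $\Delta_{\min}\ge\Delta$ is*

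$$\Theta\Big(\sqrt H\;\ln\ln\Big(16+\frac N{H\Delta^2}\Big)\Big).$$

At $H=N/\Delta^2$ this is $\Theta(\sqrt N/\Delta)$, the rate of Bae (2026). The bound is also $O(\sqrt H\ln\ln(16+1/\Delta))$. So when $H$ and $\Delta$ are given, $N$ can be removed from the logarithmic factor, as Wang et al. (2021) asked.

## 5. Conclusion

We determined the worst-case query complexity of quantum best arm identification at constant confidence. In terms of $N$ and $H_1$, it is of order $\sqrt{H_1}\log\log N$, and one algorithm attains it without knowing the gaps. The double logarithm is part of the problem. It measures the cost of comparing arms across many scales at once.

Our bounds count queries only, and we made no attempt to optimise the constants. Three questions remain open. (i) When $\delta$ tends to zero with $N$, Theorem 1 multiplies $\log\log N$ by $\log(1/\delta)$, whereas Theorem 2 adds them. What is the true joint dependence? (ii) Can the unitary $S$ behind Lemma 2 be implemented with few gates? (iii) Is there a formula for the complexity of each individual instance, in the manner of the classical gap entropy?
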